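\documentclass{article}

\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{remark*}{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\weak}{\rightsquigarrow}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ce}{\widehat{C^{\uparrow}}}
\newcommand{\Cc}{\widehat{C^{\#\uparrow}}}

\title{Sharp limit theory for monotone rearrangements of estimators when the truth is flat or partly flat}
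\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dette, Kroll and Volgushev recently found Gaussian limits for rearranged estimators of two completely flat targets, the uniform density and the independence copula. We determine the exact range of bandwidths for these limits and extend them to targets that are only partly flat. First, a rearranged histogram with $N$ cells and $n$ observations has a Gaussian limit at the parametric rate on a plateau of the density if and only if $N=o(\sqrt n)$. Second, under independence, two estimators of the rearranged copula satisfy a functional central limit theorem whenever $N\to\infty$ and $N=o(n)$, provided that a binomial centering is used. The earlier condition was $N=o(n^{1/4}/\log^{3/2}n)$. The new range cannot be enlarged, and the earlier Gaussian centering of the empirical-copula estimator is valid exactly when $N=o(\sqrt n)$. Third, over the same range $N=o(n)$, we prove a central limit theorem without independence, for copulas whose conditional distribution functions may have both flat and non-flat parts. The results are applied to the rearranged Spearman's $\rho$.
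\end{abstract}

\section{Introduction}

Sorting the values of an estimator is perhaps the simplest way to make it monotone. This operation, the monotone rearrangement of \cite{HLP}, has been used for densities \citep{Fou}, regression functions \citep{DNP} and quantile curves \citep{CFG}. It also underlies the dependence measures of \cite{SDS}, who rearrange the partial derivative of a copula $C$ and integrate the result to obtain a new copula $C^\uparrow$. For strictly monotone targets, limit distributions of rearranged density and regression estimators are given by \cite{AF}. On a flat part of the target the order of the estimated values is decided by noise, and a different theory is needed.

For probability mass functions such a theory is due to \cite{JW}. The work closest to ours is \cite{DKV}, where the number $N$ of sorted values grows with the sample size $n$. These authors discovered that the estimator then acquires a deterministic bias of order $\sqrt{N/n}$, around which it has Gaussian fluctuations of order $n^{-1/2}$. They proved this for the histogram of a uniform sample when $N=o(\sqrt n/\log n)$, and for estimators of $C^\uparrow$ under independence when
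\begin{equation}\label{eq:old}
N=o\big(n^{1/4}/\log^{3/2}n\big).
\end{equation}
For the checkerboard estimator, which has a second bandwidth $N_2$, they require in addition that $N\sqrt n=o(N_2)$. By comparison, \cite{SDS} select both bandwidths between $n^{1/4}$ and $n^{1/2}$, a range that \eqref{eq:old} excludes entirely. Under dependence, \cite{SDS} proved consistency, and \cite{AW} obtained the rate $n^{-1/3}$ for Lipschitz conditional distributions. We are not aware of a limit distribution for these estimators when the target has both flat and non-flat parts.

In this paper we find the optimal bandwidth conditions, and we remove the assumption that the whole target is flat. We begin with the histogram. On a plateau of a general density, its rearrangement has a Gaussian limit at the rate $n^{-1/2}$ if and only if $N=o(\sqrt n)$.

Our main results concern copulas. Under independence we replace \eqref{eq:old} by $N=o(n)$, and we allow any $N_2\to\infty$. This requires a new, explicit centering built from binomial distributions. We show that no centering works for larger $N$, and we characterize the bandwidths for which the centering of \cite{DKV} is correct. We then drop independence. For all $N\to\infty$ with $N=o(n)$, and under mild regularity conditions on $C$, the estimator has Gaussian fluctuations around its mean, with an explicit covariance. On a plateau we also expand the mean up to an error $o(n^{-1/2})$ when $N=o(\sqrt n)$.

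Condition \eqref{eq:old} stems from strong approximations of the empirical copula process, which we avoid. We use instead the minimization formula of \cite{RU} for integrated quantiles, together with a perturbation argument for optimal values as in \cite{Sha}. Under dependence we condition on the ordered covariates, following \cite{Bha}, and we linearize by the inequality of \cite{ES}. Centering at the mean and linearizing in $L^2$ is also the approach of \cite{LH} to Chatterjee's correlation. Limit theorems over a wide range of slice numbers are known for a quadratic dependence measure \citep{ZCZ}, where no sorting of the slices is involved.

Section~\ref{sec:re} collects facts about rearrangements. Section~\ref{sec:dens} states and proves the result for histograms. Section~\ref{sec:cop} presents the results for copulas and dependence measures, and Section~\ref{sec:proofs} proves the two copula theorems. Two technical lemmas are deferred to Appendix~\ref{sec:app}.

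\section{Monotone rearrangements and their integrals}\label{sec:re}

Throughout, $N=N(n)\le n$ tends to infinity and $m=n/N$, which need not be an integer. We write $\lambda$ for Lebesgue measure, $B$ for a standard Brownian bridge, and $\varphi,\Phi$ for the density and distribution function of a standard normal variable $\mathsf N$. The symbol $\weak$ denotes weak convergence as in \cite{VW}, and $\lesssim$ hides constants that do not depend on $n$. With the convention $0\cdot\infty=0$, put
\[
z_t=\Phi^{-1}(1-t),\qquad \sigma_v=\sqrt{v(1-v)},\qquad g_z(b)=\int_0^b\one\{s>z\}\dd s\quad(z\in\bar\R=[-\infty,\infty]).
\]
Thus $g_z(b)=(b-z)_+-(-z)_+$ for finite $z$, while $g_{-\infty}(b)=b$ and $g_\infty=0$.

The decreasing rearrangement of a measurable $f:[0,1]\to\R$ is $\Rc f(t)=\inf\{a:\lambda(f>a)\le t\}$. For integrable $f$,
\begin{equation}\label{eq:RU}
\int_0^t\Rc f(u)\dd u=\inf_{a\in\R}\Big\{ta+\int_0^1(f(u)-a)_+\dd u\Big\},
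\end{equation}
and for $0<t<1$ the infimum is attained at $a=\Rc f(t)$; see \cite{RU}. Indeed, the right-hand side is unchanged if $f$ is replaced by $\Rc f$, and for decreasing functions the identity is immediate. In particular,
\begin{equation}\label{eq:normal}
\inf_{z\in\R}\{tz+\E(\sigma\mathsf N-z)_+\}=\sigma\varphi(z_t).
\end{equation}
For $\sigma>0$ the function in braces decreases strictly to the left of $\sigma z_t$ and increases strictly to its right.

If $f$ takes the values $s_1,\dots,s_N$ on $N$ cells of equal length, then \eqref{eq:RU} equals $F_t(s)/N$, where
\[
F_t(s)=\max\Big\{\sum_kw_ks_k: w\in[0,1]^N,\ \sum_kw_k=tN\Big\}.
\]
The function $F_t$ is non-decreasing and $1$-Lipschitz in each coordinate. For $0<t<1$, let $s^*$ be the $\lceil tN\rceil$-th largest coordinate of $s$. Let $w(s)$ be the maximizer that gives weight $1$ to the coordinates above $s^*$, weight $0$ to those below, and equal weights to the rest. Then
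\begin{equation}\label{eq:subgrad}
\langle w(s),s'-s\rangle\le F_t(s')-F_t(s)\le\langle w(s'),s'-s\rangle .
\end{equation}
For each $b\in\R$, the differences $w_k(s)-\one\{s_k>b\}$ have a common sign, and they vanish unless $s_k$ lies between $b$ and $s^*$. Multiplying them by $b-s_k$ and summing gives
\begin{equation}\label{eq:gap}
0\le tNb+\sum_k(s_k-b)_+-F_t(s)\le|s^*-b|\,\big|tN-\#\{k:s_k>b\}\big| .
\end{equation}

Finally, given a function $f$ and a level $q$, put
\begin{equation}\label{eq:sets}
A_+=\{f>q\},\quad A_0=\{f=q\},\quad A_-=\{f<q\},\quad t_0=\lambda(A_+),\quad \ell=\lambda(A_0).
\end{equation}
We say that $f$ has a \emph{plateau} at level $q$ if these three sets are finite unions of intervals, $\ell>0$, and $\lambda(0<|f-q|\le\delta)=O(\delta)$ as $\delta\downarrow0$. The last condition will be used through the following observation. If the possibly random numbers $d_k\ge0$ satisfy $\E\#\{k:d_k\le\delta\}\le cN\delta$ for all $\delta>0$, then
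\begin{equation}\label{eq:margin}
\E\sum_k\min\Big\{1,\frac1{md_k^2}\Big\}=\int_0^1\E\#\{k:d_k<(mr)^{-1/2}\}\dd r\le\frac{2cN}{\sqrt m}.
\end{equation}
The bound is $o(\sqrt N)$ when $N=o(\sqrt n)$.

\section{Rearranged density estimators on a plateau}\label{sec:dens}

Let $\hat f_{n,N}$ be the histogram, with $N$ cells of equal length, of $n$ independent observations from a density $f$ on $[0,1]$.

\begin{theorem}\label{thm:dens}
Assume that $f$ has a plateau at level $q>0$, and let $\eps\in(0,1/2)$. If $N=o(\sqrt n)$, then
\begin{equation}\label{eq:dens}
\Big\{\sqrt n\Big(\Rc\hat f_{n,N}(t_0+\ell\theta)-q-\sqrt{\frac{qN}{n}}\,z_\theta\Big)\Big\}_{\theta\in[\eps,1-\eps]}
\end{equation}
converges weakly in $\ell^\infty[\eps,1-\eps]$ to a continuous centered Gaussian process with covariance
\[
\frac q\ell\cdot\frac{\theta\wedge\theta'-\theta\theta'}{\varphi(z_\theta)\varphi(z_{\theta'})}-q^2 .
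\]
If $N\ne o(\sqrt n)$, no deterministic centering yields this limit.
\end{theorem}

For $q=\ell=1$ this is Theorem 1 of \cite{DKV} with the optimal bandwidth condition. Their statement is to be read with the factor $\sqrt{N/n}$ in the centering and with the sign of the bridge term reversed, as in their proof.

\begin{proof}[Proof of Theorem~\ref{thm:dens}]
We use the classical Poissonization of cell counts \citep[see][]{Hol}. Let the observations arrive at the jump times of an independent unit rate Poisson process $\Pi$, and let $S_k(s)$ be the count in cell $k$ at time $s$. The $S_k$ are independent Poisson processes with rates $f_k/N$, where $f_k$ is the average of $f$ over the cell. For $h\in\R$ define
\[
\xi_k^h=\frac{S_k(n+h\sqrt n)-qm}{\sqrt{qm}},\qquad H_n^h(z)=\frac1N\#\{k:\xi_k^h>z\},
\]
and $Q_n^h(\theta)=\inf\{z:H_n^h(z)\le t_0+\ell\theta\}$. If the $n$-th arrival occurs at time $n+h_n\sqrt n$, then \eqref{eq:dens} equals $\sqrt{qN}(Q_n^{h_n}(\theta)-z_\theta)$.

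Fix $h$ and $r>0$. All but $O(1)$ cells are contained in one of $A_+,A_0,A_-$. For a cell in $A_+$ or $A_-$, put $d_k=|f_k-q|\wedge q$. If $|f_k-q|\le\delta$, then $0<|f-q|\le2\delta$ on at least half of the cell, so \eqref{eq:margin} applies. By stochastic monotonicity of the Poisson laws and Chebyshev's inequality, $\P(\xi_k^h\le r)$ for cells in $A_+$ and $\P(\xi_k^h>-r)$ for cells in $A_-$ are $\lesssim\min\{1,(md_k^2)^{-1}\}$. Hence the cells not contained in $A_0$ contribute $t_0+o_\P(N^{-1/2})$ to $H_n^h(z)$, uniformly in $|z|\le r$.

For the $N_0=\ell N+O(1)$ cells in $A_0$, the $\xi_k^h$ are i.i.d.\ with mean $h\sqrt{q/N}$ and variance $1+h/\sqrt n$. The Berry--Esseen error is $O(m^{-1/2})=o(N^{-1/2})$, so uniformly in $z$,
\[
\P(\xi_k^h>z)=1-\Phi(z)+h\sqrt{q/N}\,\varphi(z)+o(N^{-1/2}).
\]
Let $\mathbb U_n^h(z)=N_0^{-1/2}\sum\big(\one\{\xi_k^h>z\}-\P(\xi_k^h>z)\big)$, where the sum runs over these cells. In law, this is a uniform empirical process composed with functions that converge uniformly to $1-\Phi$, so it is asymptotically equicontinuous. Since $\xi_k^h$ is monotone in $h$,
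\[
\Var\big(\mathbb U_n^h(z)-\mathbb U_n^0(z)\big)\le|\P(\xi_k^h>z)-\P(\xi_k^0>z)|\to0 .
\]
Therefore, uniformly in $|z|\le r$,
\[
\sqrt N\big(H_n^h(z)-t_0-\ell(1-\Phi(z))\big)=\sqrt\ell\,\mathbb U_n^0(z)+\ell h\sqrt q\,\varphi(z)+o_\P(1).
\]
Hadamard differentiability of the inverse map \citep[Lemma 3.9.23]{VW} gives, uniformly in $\theta\in[\eps,1-\eps]$,
\begin{equation}\label{eq:denslin}
\sqrt{qN}\big(Q_n^h(\theta)-z_\theta\big)=\sqrt{\frac q\ell}\,\frac{\mathbb U_n^0(z_\theta)}{\varphi(z_\theta)}+qh+o_\P(1).
\end{equation}
The left-hand side is monotone in $h$, so \eqref{eq:denslin} holds uniformly for bounded $h$. We may thus insert $h_n=-(\Pi(n)-n)/\sqrt n+o_\P(1)$. The process $\mathbb U_n^0$ and the variable $(\Pi(n)-n)/\sqrt n$ are jointly asymptotically Gaussian. The latter has variance $1$, and its covariance with $\mathbb U_n^0(z)$ tends to $\sqrt{q\ell}\,\varphi(z)$. This gives the stated limit.

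For the converse, note that $\sqrt n\,\Rc\hat f_{n,N}$ takes values in a lattice of span $N/\sqrt n$. The limiting variance at $\theta=1/2$ is $\pi q/(2\ell)-q^2$, which is positive because $q\ell\le1$. Shifted lattice variables can have a non-degenerate normal limit only if the span tends to zero.
\end{proof}

\section{Rearranged copulas, dependence measures and their estimators}\label{sec:cop}

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of a vector $(X,Y)$ with continuous margins $F_X,F_Y$ and copula $C$. Let
\[
K(u,v)=\P\big(F_Y(Y)\le v\mid F_X(X)=u\big)
\]
be a regular conditional distribution function, so that $K$ is a version of $\partial_1C$. The rearranged copula of \cite{SDS} is $C^\uparrow(t,v)=\int_0^t[\Rc K(\cdot,v)](u)\dd u$.

We study the two estimators of \cite{DKV}. Let $C_n(u,v)$ be the proportion of observations with $X$-rank at most $\lceil nu\rceil$ and $Y$-rank at most $\lceil nv\rceil$. The estimator $\Ce$ is obtained by replacing $K$ with
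\[
\hat K(u,v)=N\big(C_n(k/N,v)-C_n((k-1)/N,v)\big),\qquad (k-1)/N\le u<k/N .
\]
The checkerboard estimator $\Cc$ uses instead the linear interpolation of $\hat K(u,\cdot)$ between the points $j/N_2$, where $N_2=N_2(n)\to\infty$. It is the estimator of \cite{SDS} when $N$ and $N_2$ divide $n$.

\subsection{Weak convergence under independence}

Put $m_k=\lceil km\rceil-\lceil(k-1)m\rceil$. Let $S_k(v)$ count how many of $m_k$ independent uniform variables fall in $[0,v]$, and define
\begin{align*}
T_n(t,v)&=\inf_{a\in\R}\Big\{ta+\frac1N\sum_{k=1}^N\E\Big(\frac{S_k(v)}m-a\Big)_+\Big\},\\
T_n^G(t,v)&=tv+\sqrt{N/n}\;\sigma_v\,\varphi(z_t).
\end{align*}
Define $T_n^\#$ like $T_n$, with $S_k$ interpolated linearly between the points $j/N_2$. For integer $m$, the function $mT_n(\cdot,v)$ is the integrated upper quantile function of the $\mathrm{Bin}(m,v)$ distribution. Its Gaussian counterpart $T_n^G$ is the centering of \cite{DKV}. Let $L$ be the centered Gaussian process on $[0,1]^2$ with the same covariance as
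\begin{equation}\label{eq:L}
(t,v)\mapsto g_{\sigma_vz_t}(B(v))-tB(v).
\end{equation}
The proof below shows that $L$ can be chosen continuous.

\begin{theorem}\label{thm:ind}
Assume that $X$ and $Y$ are independent. The following statements hold for weak convergence in $\ell^\infty([0,1]^2)$.
\begin{enumerate}
\item[(i)] If $N=o(n)$, then
\[
\sqrt n\big(\Ce-T_n\big)\weak L\qquad\text{and}\qquad\sqrt n\big(\Cc-T_n^\#\big)\weak L .
\]
If $N\neq o(n)$, no deterministic centering of either estimator yields this limit.
\item[(ii)] $\sqrt n(\Ce-T_n^G)\weak L$ if and only if $N=o(\sqrt n)$.
\item[(iii)] $\sqrt n(\Cc-T_n^G)\weak L$ if and only if $N=o(\sqrt n)$ and $N=o(N_2)$.
\end{enumerate}
\end{theorem}

\begin{remark*}
The identity $(b-z)_+=\int_z^\infty\one\{b>s\}\dd s$ and the substitution $s=\sigma_vz_u$ identify $L$ with the process $\int_0^tH(u,v)\dd u$ in Theorem 2 of \cite{DKV}, once the sign of the first term of their $H$ is reversed. This sign is forced: $\Ce(1,v)=\lceil nv\rceil/n$ is deterministic, so the limit must vanish at $t=1$.
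\end{remark*}

\subsection{Weak convergence under dependence}

We call $v\in(0,1)$ \emph{regular} if the following conditions hold.
\begin{enumerate}
\item[(R1)] The function $K(\cdot,v)$ is continuous on $(0,1)$ and has finite total variation $M(v)$.
\item[(R2)] Each level set of $K(\cdot,v)$ has a boundary of Lebesgue measure zero.
\item[(R3)] The map $y\mapsto K(\cdot,y)\in L^1[0,1]$ has a derivative $c(\cdot,v)$ at $y=v$.
\end{enumerate}
Conditions (R1) and (R2) hold if $K(\cdot,v)$ is continuous and has finitely many monotone pieces, which need not be strictly monotone. By Lebesgue's differentiation theorem for Bochner integrals, (R3) holds for almost all $v$ whenever $C$ has a density.

Fix a regular $v$ and $t\in(0,1)$. Let $\kappa$ be the continuous extension of $K(\cdot,v)$ to $[0,1]$, put $q=\Rc\kappa(t)$, and use the notation \eqref{eq:sets} with $f=\kappa$. Let $\theta=(t-t_0)/\ell\in[0,1]$ be the relative position of $t$ in the flat part, with $\theta=1/2$ if $\ell=0$. Define
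\[
(\pi(u),\tau(u))=\begin{cases}(1,-\infty),&u\in A_+,\\(\theta,\sigma_qz_\theta),&u\in A_0,\\(0,+\infty),&u\in A_-,\end{cases}
\qquad D=\int_0^1\pi(u)c(u,v)\dd u\in[0,1].
\]
For a uniform variable $U$ independent of $B$, and with $\eta=B(\kappa(U))$, put
\begin{equation}\label{eq:zeta}
\zeta_{t,v}=g_{\tau(U)}(\eta)-\E\big[g_{\tau(U)}(\eta)\mid U\big]+(\kappa(U)-q)_+-D\,(\kappa(U)+\eta).
\end{equation}
The same pair $(U,B)$ is used for all $(t,v)$. Let $L_C$ be the centered Gaussian process with the covariance of $\zeta$.

\begin{theorem}\label{thm:dep}
Assume that $N=o(n)$, and let $\mathbb C_n=\sqrt n(\Ce-\E\Ce)$.
\begin{enumerate}
\item[(i)] On the set of all $(t,v)$ with $t\in(0,1)$ and $v$ regular, the finite-dimensional distributions and the covariances of $\mathbb C_n$ converge to those of $L_C$.
\item[(ii)] If almost all $v$ are regular and $\int_0^1M(v)^2\dd v<\infty$, then $\mathbb C_n\weak L_C$ in $L^2([0,1]^2)$.
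\item[(iii)] Let $v$ be regular. Suppose that $\kappa$ has a plateau at level $q\in(0,1)$, that $0<\theta<1$, and that $A_+$ and $A_-$ have disjoint closures. If $N=o(\sqrt n)$, then
\[
\E\Ce(t,v)=C^\uparrow(t,v)+\sqrt{N/n}\;\ell\,\sigma_q\,\varphi(z_\theta)+o(n^{-1/2}).
\]
\end{enumerate}
The same statements hold for $\Cc$ if $\sqrt n=o(N_2)$.
\end{theorem}

Part (ii) covers every absolutely continuous copula for which $K(\cdot,v)$ is continuous and monotone for each $v$, since then $M\le1$. Under independence we have $A_0=[0,1]$ and $D=\theta=t$, and \eqref{eq:zeta} reduces to \eqref{eq:L} up to a constant. If $\kappa$ is strictly decreasing, one recovers the variance of the usual empirical copula process.

We do not claim convergence in the supremum norm here, and $L_C$ may be discontinuous even for polynomial copulas. For $K(u,v)=v+(1-2u)v(1-v)(1-2v)$, the variance of $L_C(1/2,v)$ equals $(1-2/\pi)/16$ at $v=1/2$, but is at least $1/16-o(1)$ as $v\to1/2$ with $v\ne1/2$.

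\begin{example}
Let $K(u,v)=v+\{(1-3u)_+-(3u-2)_+\}v(1-v)$, so that $X$ affects $Y$ only in the outer thirds of its distribution. Then $C^\uparrow=C$ and every $v$ is regular. For $1/3<t<2/3$ and $N=o(\sqrt n)$, Theorem~\ref{thm:dep} gives
\[
\sqrt n\Big(\Ce(t,v)-C(t,v)-\tfrac13\sqrt{N/n}\;\sigma_v\varphi(z_{3t-1})\Big)\weak\mathcal N(0,\Var\zeta_{t,v}).
\]
\end{example}

\subsection{Weak convergence of the rearranged Spearman's $\rho$}

Let $\rho(C)=12\iint C(t,v)\dd t\dd v-3$ and $\hat R_\rho=\rho(\Ce)$. For this statistic the Gaussian centering remains correct beyond $N=o(\sqrt n)$, and the exact threshold can again be found.

\begin{corollary}
Assume that $N=o(n)$ and put $\sigma_\rho^2=144\Var\big(\iint\zeta_{t,v}\dd t\dd v\big)$. Under the assumptions of Theorem~\ref{thm:dep}(ii),
\[
\sqrt n(\hat R_\rho-\E\hat R_\rho)\weak\mathcal N(0,\sigma_\rho^2).
\]
If $X$ and $Y$ are independent and $N$ divides $n$, then $\E\hat R_\rho$ may be replaced by
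\begin{equation}\label{eq:rhoT}
\rho(T_n)=\frac32\cdot\frac{4^m(m!)^2}{(2m+1)!}.
\end{equation}
In that case it may be replaced by $\rho(T_n^G)=\frac34\sqrt{\pi N/n}$ if and only if $N=o(n^{2/3})$.
\end{corollary}

\begin{proof}
The limits follow from Theorems~\ref{thm:ind} and~\ref{thm:dep}, because $\rho$ is affine and continuous on $L^2$. For independent $S,S'\sim\mathrm{Bin}(m,v)$,
\[
\int_0^1T_n(t,v)\dd t=\frac{\E\max(S,S')}{2m}=\frac v2+\frac{\E|S-S'|}{4m}.
\]
Hence $\rho(T_n)=3a_m/m$, where $a_m=\int_0^1\E|S-S'|\dd v$. This is the mean cost of the one-dimensional random assignment problem, for which exact formulas are known \citep[see][]{CDMM}; we include a derivation. One more Bernoulli trial in both sums increases $\E|S-S'|$ by $2v(1-v)\P(S=S')$. Beta integrals and the series $\sum_j(2j+1)\binom{2j}jx^j=(1-4x)^{-3/2}$ therefore give
\[
a_{m+1}-a_m=2\sum_{j=0}^m\binom mj^2\frac{(2j+1)!\,(2m-2j+1)!}{(2m+3)!}=\frac{4^m\,m!\,(m+2)!}{(2m+3)!}.
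\]
By induction $a_m=m4^m(m!)^2/\{2(2m+1)!\}$, which proves \eqref{eq:rhoT}. Stirling's formula yields $\rho(T_n)=\frac34\sqrt{\pi/m}\,\{1-\frac3{8m}+O(m^{-2})\}$. Thus $\sqrt n\{\rho(T_n^G)-\rho(T_n)\}$ has the exact order $N^{3/2}/n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:ind} and Theorem~\ref{thm:dep}}\label{sec:proofs}

Put $U_i=F_X(X_i)$ and $V_i=F_Y(Y_i)$. Let $V_{[i]}$ be the value paired with the order statistic $U_{(i)}$. Split the ranks into the blocks $I_k=\{i:\lceil(k-1)m\rceil<i\le\lceil km\rceil\}$, whose sizes $m_k$ satisfy $|m_k-m|<1$. Define
\[
S_k(y)=\sum_{i\in I_k}\one\{V_{[i]}\le y\},\qquad\Lambda_n(t,y)=\frac1nF_t\big(S_1(y),\dots,S_N(y)\big).
\]
Let $\hat y=V_{(\lceil ny\rceil)}$, with $V_{(0)}=0$, and let $\beta_n$ be the uniform empirical process of $V_1,\dots,V_n$. Almost surely there are no ties, and then
\begin{equation}\label{eq:basic}
\Ce(t,v)=\Lambda_n(t,\hat v),\qquad\sup_y\big|\sqrt n(\hat y-y)+\beta_n(\hat y)\big|\le n^{-1/2}.
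\end{equation}

We also need the $L^1$ Berry--Esseen theorem \citep[Theorem 1.1]{Gol}: a sum of i.i.d.\ centered variables $\epsilon_i$ is within Wasserstein-1 distance $\E|\epsilon_1|^3/\E\epsilon_1^2$ of the centered normal law with the same variance. Let $S$ be a sum of $m_k$ i.i.d.\ variables in $[0,1]$ with mean $\mu$ and variance $\sigma^2$. The moment ratio is then at most $1$, and replacing $m_k$ by $m$ in the normal law costs at most $2$. Hence
\begin{equation}\label{eq:W1}
\sup_{b\in\R}\big|\E(S-b)_+-\E(m\mu+\sqrt m\,\sigma\mathsf N-b)_+\big|\le3 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:ind}}

Under independence the $V_{[i]}$ are i.i.d.\ uniform, so the processes $S_k$ are independent. To treat both estimators at once, we enlarge the index set. For $x=(y_0,y_1,\gamma)\in[0,1]^3$ and a function $h$ on $[0,1]$, write
\[
h[x]=(1-\gamma)h(y_0)+\gamma h(y_1),\qquad\bar x=(1-\gamma)y_0+\gamma y_1,\qquad\sigma^2(x)=\Var B[x],
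\]
and $\hat x=(\hat y_0,\hat y_1,\gamma)$. Define $\Lambda_n(t,x)$ and $T_n(t,x)$ as before, with $S_k[x]$ in place of $S_k(y)$. The pair $(\Lambda_n(t,\hat x),T_n(t,x))$ equals $(\Ce,T_n)(t,v)$ for $x=(v,v,0)$. It equals $(\Cc,T_n^\#)(t,v)$ for
\[
x=x^\#(v)=\big(\lfloor N_2v\rfloor/N_2,\ \lceil N_2v\rceil/N_2,\ N_2v-\lfloor N_2v\rfloor\big).
\]

Assume that $N=o(n)$. Put $\xi_k(y)=m^{-1/2}(S_k(y)-my)$ and
\begin{equation}\label{eq:Zn}
Z_n(z,x)=\frac1{\sqrt N}\sum_k\big\{g_z(\xi_k[x])-\E g_z(\xi_k[x])\big\},\qquad z\in\bar\R .
\end{equation}
Note that $Z_n(-\infty,x)=\beta_n[x]$. With $e_n(z,x)=N^{-1}\sum_k\E(\xi_k[x]-z)_+$, formula \eqref{eq:RU} gives
\begin{equation}\label{eq:two}
\begin{aligned}
T_n(t,x)&=t\bar x+m^{-1/2}\inf_{z\in\R}\{tz+e_n(z,x)\},\\
\Lambda_n(t,x)&=t\bar x+m^{-1/2}\inf_{z\in\R}\{tz+e_n(z,x)+N^{-1/2}Z_n(z,x)\}.
\end{aligned}
\end{equation}
By Lemma~\ref{lem:Z}, $Z_n\weak Z$, where $Z$ is a continuous Gaussian process on $\bar\R\times[0,1]^3$ that vanishes where $\sigma(x)=0$. We claim that, in $\ell^\infty([0,1]^4)$,
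\begin{equation}\label{eq:big}
\sqrt n\big(\Lambda_n(t,\hat x)-T_n(t,x)\big)\weak\mathcal L(t,x):=Z(\sigma(x)z_t,x)-tZ(-\infty,x).
\end{equation}
The process $\mathcal L$ is continuous. Moreover, $\mathcal L(t,(v,v,\gamma))$ does not depend on $\gamma$ and has the law of $L$. The first two coordinates of $x^\#(v)$ are within $1/N_2$ of $v$, so \eqref{eq:big} implies both limits in part (i).

The left-hand side of \eqref{eq:big} is a function of the path $Z_n$. By the extended continuous mapping theorem \citep[Theorem 1.11.1]{VW}, we may therefore fix realizations with $Z_n\to Z$ uniformly, where $Z$ is continuous and vanishes where $\sigma(x)=0$, and prove uniform convergence. It suffices to show convergence to $\mathcal L(t,x)$ along arbitrary sequences $(t_n,x_n)\to(t,x)$. By continuity in $t$ we may assume that $0<t_n<1$, so that all infima are attained. Note that $\beta_n$ converges uniformly to a continuous function $\beta$ with $\beta(0)=\beta(1)=0$ and $\beta[x]=Z(-\infty,x)$. By \eqref{eq:basic}, $\sqrt n(\hat y-y)\to-\beta(y)$ uniformly, and in particular $\hat x_n\to x$.

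\paragraph{Step 1: perturbation of the minimum.}
Let $z_n'$ and $z_n''$ be minimizers in the first and second line of \eqref{eq:two} at $(t_n,\hat x_n)$. Since $\sqrt n=\sqrt{mN}$,
\[
Z_n(z_n'',\hat x_n)\le\sqrt n\big(\Lambda_n(t_n,\hat x_n)-T_n(t_n,\hat x_n)\big)\le Z_n(z_n',\hat x_n).
\]
If $\sigma(x)=0$, both bounds tend to $0$. If $\sigma(x)>0$, both objective functions are convex, and by \eqref{eq:W1} they converge pointwise to the function in \eqref{eq:normal} with $\sigma=\sigma(x)$. Hence $z_n'$ and $z_n''$ tend to $\sigma(x)z_t$ in $\bar\R$. In either case the middle term tends to $Z(\sigma(x)z_t,x)$.

\paragraph{Step 2: effect of the ranks.}
It remains to prove that
\begin{equation}\label{eq:rank}
\sqrt n\big(T_n(t_n,\hat x_n)-T_n(t_n,x_n)\big)\to-t\beta[x].
\end{equation}
Here $\hat x_n$ is a fixed sequence. Write $T_n(t,x)=\inf_b\{tb/m+\psi_n(b,x)\}$, where $\psi_n(b,x)=n^{-1}\sum_k\E(S_k[x]-b)_+$. The difference of the two infima lies between the values of $\psi_n(b,\hat x_n)-\psi_n(b,x_n)$ at the two minimizers. Let $b_n$ be either minimizer.

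Each $S_k[x]$ is a sum of $m_k$ independent terms in $[0,1]$. Pass from $x_n=(y_{0n},y_{1n},\gamma_n)$ to $\hat x_n$ by changing one coordinate in one term at a time. Each step changes $\E(S_k-b_n)_+$ by
\[
(1-\gamma_n)(\hat y_{0n}-y_{0n})\,\omega\qquad\text{or}\qquad\gamma_n(\hat y_{1n}-y_{1n})\,\omega,
\]
where $\P(\tilde S>b_n)\le\omega\le\P(\tilde S+1>b_n)$ and $\tilde S$ is the sum of the other terms of the block. There are $n$ steps of each kind.

If $\sigma(x)=0$, then $(1-\gamma)\sigma_{y_0}=\gamma\sigma_{y_1}=0$, because $B$ has non-negative covariances. Thus $(1-\gamma)\beta(y_0)=\gamma\beta(y_1)=0$, and \eqref{eq:rank} follows from $0\le\omega\le1$. If $\sigma(x)>0$, the argument of Step 1 and $\sqrt m\,|\hat x_n-x_n|\to0$ give $(b_n-m\bar x_n)/\sqrt m\to\sigma(x)z_t$. Uniformly over all steps, $\tilde S$ has mean $m\bar x_n+o(\sqrt m)$ and variance $m(\sigma^2(x)+o(1))$. By the Berry--Esseen theorem, $\omega\to t$ uniformly. This proves \eqref{eq:rank} and hence \eqref{eq:big}.

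\paragraph{Step 3: the Gaussian centering.}
By \eqref{eq:normal}, \eqref{eq:W1} and \eqref{eq:two},
\[
\sup_{t,x}\sqrt n\,\big|T_n(t,x)-t\bar x-m^{-1/2}\sigma(x)\varphi(z_t)\big|\le3N/\sqrt n .
\]
This proves sufficiency in (ii). For $x=x^\#(v)$ we have $\bar x=v$ and $\sigma^2(x)=\sigma_v^2-\gamma(1-\gamma)/N_2$. Hence $\sup_v|\sigma(x^\#(v))-\sigma_v|$ has the exact order $N_2^{-1/2}$; for the lower bound, take $v=1/(2N_2)$. Thus, given $N=o(\sqrt n)$, we have $\sqrt n\|T_n^\#-T_n^G\|_\infty\to0$ if and only if $N=o(N_2)$. By part (i), this is equivalent to the convergence in (iii).

It remains to show that $N=o(\sqrt n)$ is necessary in (ii) and (iii). From now on $N\le n$ is arbitrary. Both estimators are at most $v+1/n$. For $v_n=1/(25m)$,
\[
T_n^G(1/2,v_n)=v_n\Big(\frac12+5\sqrt{\frac{1-v_n}{2\pi}}\Big)\ge2v_n .
\]
So the value of either normalized process at $(1/2,v_n)$ is at most $n^{-1/2}-N/(25\sqrt n)$. If the process converges to $L$, this value is bounded in probability. Hence $N=O(\sqrt n)$ and $v_n\to0$. The value then tends to $L(1/2,0)=0$ in probability, which forces $N=o(\sqrt n)$.

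\paragraph{Step 4: necessity in (i).}
Suppose that $m\le m_0$ along a subsequence, and take $v=1/(4m_0)$. At most $\lceil n(v+1/N_2)\rceil$ of the $N$ values to be sorted are non-zero, and this number is eventually at most $N/2$. Each estimator at $(1/2,v)$ then equals its value at $(1,v)$, which is deterministic. But $\Var L(1/2,v)=\Var|B(v)|/4>0$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:dep}}

Both estimators at $(t,v)$ lie between the values of $\Ce(t,\cdot)$ at the neighbouring grid points $j/N_2$. The Lipschitz property of $F_t$ gives $\|\Cc-\Ce\|_\infty\le1/N_2+1/n$, so it suffices to consider $\Ce$.

Fix a regular $v$ and $t\in(0,1)$, and write $F=F_t$. Given $\mathcal U=(U_1,U_2,\dots)$, the $V_{[i]}$ are independent with distribution functions $K(U_{(i)},\cdot)$. We may therefore assume that $\one\{V_{[i]}\le y\}=\one\{W_i\le K(U_{(i)},y)\}$ for all $y$, where the $W_i$ are i.i.d.\ uniform and independent of $\mathcal U$. For $p\in[0,1]^n$ put
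\[
S_k^p=\sum_{i\in I_k}\one\{W_i\le p_i\},\qquad\Psi(p)=\E F(S^p).
\]
The function $\Psi$ is affine in each coordinate, with $0\le\partial_i\Psi\le1$. Let $u_k=k/N$, and let $r_i=u_k$ for $i\in I_k$. Then $\max_i|U_{(i)}-r_i|\to0$ almost surely. Define
\begin{equation}\label{eq:Gamma}
\alpha_k=\frac1{\sqrt m}\sum_{i\in I_k}\big(\one\{W_i\le\kappa(u_k)\}-\kappa(u_k)\big),\qquad\Gamma=\sqrt m\sum_kg_{\tau(u_k)}(\alpha_k).
\end{equation}
Finally, let $J=[0,1]$ if $0<q<1$, and $J=[0,1]\setminus A_0$ otherwise. We have $c(\cdot,v)=0$ almost everywhere outside $J$, since there the left or the right difference quotients of $K$ vanish.

We use the inequality of \cite{ES} in the following form \citep[Theorem 3.1]{BLM}. If $\Xi$ is a square integrable function of independent variables, and $\Xi_i'$ results from resampling the $i$-th of them, then $\Var\Xi\le\frac12\sum_i\E(\Xi-\Xi_i')^2$.

\paragraph{Step 1: fluctuations given the covariates.}
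For fixed $h\in\R$ put $P_i^h=K(U_{(i)},v+h/\sqrt n)$ and $P=P^0$, so that $n\Lambda_n(t,v+h/\sqrt n)=F(S^{P^h})$. By uniform continuity of $\kappa$, almost surely $\max_i|P_i-\kappa(r_i)|\to0$. For each compact subset $A$ of the interior of $A_0$, eventually $P_i=q$ whenever $r_i\in A$. Thus $P$ almost surely satisfies the hypotheses \eqref{eq:adm} of Lemma~\ref{lem:sel}. Monotonicity of $K(u,\cdot)$ gives
\[
\E\,\frac{\sqrt m}n\sum_i|P_i^h-P_i|=\frac{|h|}{\sqrt N}\to0 .
\]
Hence every subsequence has a further subsequence along which, almost surely, \eqref{eq:adm} holds for all points of the segment from $P$ to $P^h$. The conclusions (a) and (b) of the lemma therefore hold in probability, uniformly on this segment. The variance in (a) is at most $2n$, so bounded convergence yields
\begin{equation}\label{eq:noise}
F(S^{P^h})=\Psi(P^h)+\Gamma-\E\Gamma+o_{L^2}(\sqrt n).
\end{equation}

\paragraph{Step 2: fluctuations of the covariates.}
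Put $\Delta(p)=\Psi(p)-\sum_i(p_i-q)_+$, which is $1$-Lipschitz in each coordinate. We claim that
\begin{equation}\label{eq:design}
\Var\Delta(P)=o(n).
\end{equation}
Resample $U_1$ and mark the new quantities by primes. The two sets of order statistics interlace, so the intervals between $U_{(i)}$ and $U_{(i)}'$ have disjoint interiors. Hence $\sum_i|P_i'-P_i|\le M(v)$.

Fix $\delta>0$. By Lemma~\ref{lem:sel}(c), almost surely $\partial_i\Delta\to0$, uniformly on the segment from $P$ to $P'$ and over all $i$ with $|\kappa(r_i)-q|\ge\delta$. For the other indices, $P_i$ and $P_i'$ eventually lie in $[q-2\delta,q+2\delta]$. Their contribution to $\sum_i|P_i'-P_i|$ is at most the total variation of $\kappa$ truncated to this interval. By Banach's indicatrix theorem,
\[
\limsup_n|\Delta(P')-\Delta(P)|\le\int_{q-2\delta}^{q+2\delta}\#\kappa^{-1}(\{s\})\dd s\qquad\text{almost surely}.
\]
The integrand has total integral $M(v)<\infty$, so the bound tends to $0$ with $\delta$. Bounded convergence gives $\E(\Delta(P')-\Delta(P))^2\to0$. Now \eqref{eq:design} follows from symmetry and the Efron--Stein inequality.

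We also record a cruder bound. Let $H$ be non-decreasing and $1$-Lipschitz in each coordinate. Applying the Efron--Stein inequality to the $W_i$ given $\mathcal U$, and then to $\E[H(S^P)\mid\mathcal U]$, gives
\begin{equation}\label{eq:crude}
\Var H(S^P)\le n\big(1+M(v)^2\big).
\end{equation}

\paragraph{Step 3: effect of the ranks.}
Put $\omega_i=\int_0^1\partial_i\Psi(P+s(P^h-P))\dd s\in[0,1]$. By (R3),
\[
\frac{\Psi(P^h)-\Psi(P)}{\sqrt n}=\frac1n\sum_i\sqrt n(P_i^h-P_i)\,\omega_i=\frac hn\sum_ic(U_{(i)},v)\,\omega_i+o_\P(1).
\]
Choose a continuous $\tilde c$ with $\|\tilde c-c(\cdot,v)\|_1\le\delta$. Replacing $c$ by $\tilde c$ changes the right-hand side by at most $|h|\delta$ in mean. We may then replace $\tilde c(U_{(i)})$ by $\tilde c(r_i)$. The indices with $r_i\notin J$ contribute at most $|h|\delta+o(1)$. By Lemma~\ref{lem:sel}(b) and (R2), the others contribute $h\int_J\tilde c\,\pi+o_\P(1)$. Letting $\delta\downarrow0$ and using \eqref{eq:noise} for $h$ and for $0$, we obtain
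\[
\sqrt n\big(\Lambda_n(t,v+h/\sqrt n)-\Lambda_n(t,v)\big)=hD+o_\P(1).
\]
By monotonicity in $h$, this holds uniformly for bounded $h$. By \eqref{eq:basic} we may insert $h=\sqrt n(\hat v-v)=-\beta_n(v)+o_\P(1)$. The Lipschitz property of $F$ also gives
\begin{equation}\label{eq:dom}
\sqrt n\,|\Lambda_n(t,\hat v)-\Lambda_n(t,v)|\le|\beta_n(v)|+n^{-1/2},
\end{equation}
and the right-hand side is bounded in $L^4$. Consequently,
\begin{equation}\label{eq:ranks}
\sqrt n\big(\Ce(t,v)-\Lambda_n(t,v)\big)=-D\beta_n(v)+o_{L^2}(1).
\end{equation}

\paragraph{Step 4: proof of (i) and (ii).}
We have
\[
\beta_n(v)=N^{-1/2}\sum_k\alpha_k+n^{-1/2}\sum_i(\kappa(U_i)-v)+o_{L^2}(1),
\]
since the remainder is conditionally centered with conditional variance at most $\max_i|P_i-\kappa(r_i)|$. Together with \eqref{eq:noise}, \eqref{eq:design} and \eqref{eq:ranks}, this gives $\mathbb C_n(t,v)=\mathbb L_n(t,v)+o_{L^2}(1)$, where $\mathbb L_n(t,v)$ is the centered version of
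\[
\frac1{\sqrt N}\sum_k\big\{g_{\tau(u_k)}(\alpha_k)-D\alpha_k\big\}+\frac1{\sqrt n}\sum_i\big\{(\kappa(U_i)-q)_+-D\kappa(U_i)\big\}.
\]
The $N+n$ terms in braces are independent processes in $(t,v)$, with fourth moments bounded by an absolute constant.

Consider finitely many pairs $(t,v)$. By (R2), almost every $u$ has a neighbourhood on which all the associated functions $\tau$ are constant. For $k=\lceil Nu\rceil$, the associated variables $\alpha_k$ converge jointly in law to the variables $B(K(u,v))$. By dominated convergence, the covariances of the first sum tend to the expected conditional covariances of $\zeta$ given $U$. The second sum has the covariances of $\E[\zeta\mid U]$. Lyapunov's theorem now proves (i).

All quantities above are jointly measurable in $(t,v)$. By \eqref{eq:crude} and \eqref{eq:dom}, $\E\mathbb C_n(t,v)^2$ is at most an absolute constant times $1+M(v)^2$. Under the assumptions of (ii), dominated convergence therefore gives $\E\|\mathbb C_n-\mathbb L_n\|_2^2\to0$. Let $(e_j)$ be an orthonormal basis of $L^2([0,1]^2)$. By Lyapunov's theorem, finitely many coefficients $\langle\mathbb L_n,e_j\rangle$ converge jointly to those of $L_C$, and their second moments converge. Since also $\E\|\mathbb L_n\|_2^2\to\E\|L_C\|_2^2<\infty$,
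\[
\lim_{d\to\infty}\limsup_{n\to\infty}\sum_{j>d}\E\langle\mathbb L_n,e_j\rangle^2=0 .
\]
This proves (ii).

\paragraph{Step 5: proof of (iii).}
Write $S=S^P$. By \eqref{eq:ranks} it suffices to expand $\E F(S)$ up to $o(\sqrt n)$. Put $b=mq+\sqrt m\,\sigma_qz_\theta$.

Call a block positive if one of its points $U_{(i)}$ lies in $A_+$, negative if one lies in $A_-$, and flat otherwise. The sets $A_+$ and $A_-$ have positive distance. So, by the Dvoretzky--Kiefer--Wolfowitz inequality, the probability that some block is both positive and negative is exponentially small in $n$. We may ignore this event, as all quantities below are $O(n)$. Only $O(1)$ blocks meet more than one of $A_+,A_0,A_-$. The numbers $N_+$ and $N_0$ of positive and flat blocks differ by $O(1)$ from $\#\{i:U_i\in A_+\}/m$ and $\#\{i:U_i\in A_0\}/m$. Since $\sqrt n/m\to0$,
\begin{equation}\label{eq:counts}
\E|N_+-t_0N|+\E|N_0-\ell N|=O(1).
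\end{equation}

Write $S_k-b=\mu_k+\nu_k$, where $\mu_k=\sum_{i\in I_k}(P_i-q)$. Then $\E[\nu_k^4\mid\mathcal U]\lesssim m^2$. If a block lies entirely in $A_+$ or $A_-$ and $|\mu_k|\le m\delta$, then at least half of its points satisfy $0<|P_i-q|\le4\delta$. So \eqref{eq:margin} applies to these blocks with $d_k=|\mu_k|/m$. By Markov's inequality,
\begin{equation}\label{eq:wrong}
\E\sum_{k\text{ not flat}}\Big(1+\frac{|\nu_k|}{\sqrt m}\Big)\one\{|\nu_k|\ge|\mu_k|\}\lesssim\E\sum_{k\text{ not flat}}\min\Big\{1,\frac m{\mu_k^2}\Big\}=o(\sqrt N).
\end{equation}
Hence we may replace $(S_k-b)_+$ by $\mu_k+\nu_k$ on positive blocks and by $0$ on negative blocks, at a total cost $o(\sqrt n)$ in mean. The $\mu_k$ of the positive blocks add up to $\sum_i(\kappa(U_i)-q)_+$, and $\E[\nu_k\mid\mathcal U]=-\sqrt m\,\sigma_qz_\theta+O(1)$. On a flat block, \eqref{eq:W1} gives
\[
\E[(S_k-b)_+\mid\mathcal U]=\sqrt m\,\sigma_q\{\varphi(z_\theta)-\theta z_\theta\}+O(1).
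\]
We add these terms and use \eqref{eq:RU}, \eqref{eq:counts}, $t=t_0+\ell\theta$ and $N=o(\sqrt n)$. The terms proportional to $z_\theta$ cancel, and we obtain
\begin{equation}\label{eq:upper}
\E\Big[tNb+\sum_k(S_k-b)_+\Big]=nC^\uparrow(t,v)+N\sqrt m\,\ell\sigma_q\varphi(z_\theta)+o(\sqrt n).
\end{equation}

It remains to bound $R=tNb+\sum_k(S_k-b)_+-F(S)$. By \eqref{eq:counts}, \eqref{eq:wrong} and the Berry--Esseen theorem on the flat blocks,
\[
\#\{k:S_k>b\}=N(t_0+\ell\theta)+O_\P(\sqrt N).
\]
This also holds with any $\theta'\in(0,1)$ in place of $\theta$, both in $b$ and on the right-hand side. Taking $\theta'$ on either side of $\theta$ shows that $S^*-b=o_\P(\sqrt m)$. Now \eqref{eq:gap} gives $R=o_\P(\sqrt n)$. By \eqref{eq:crude}, $\Var R=O(n)$. A tight sequence with bounded variances is bounded in $L^2$, so $\E R=o(\sqrt n)$. Dividing \eqref{eq:upper} by $n$ proves (iii). \hfill$\Box$

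\appendix

\section{Appendix: technical lemmas and their proofs}\label{sec:app}

We keep the notation of Section~\ref{sec:proofs} and assume that $N\to\infty$ and $m\to\infty$.

\begin{lemma}\label{lem:Z}
Under independence, the process $Z_n$ in \eqref{eq:Zn} converges weakly in $\ell^\infty(\bar\R\times[0,1]^3)$ to a continuous centered Gaussian process with the covariance of $(z,x)\mapsto g_z(B[x])$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:Z}]
Rosenthal's inequality states that, for $r\ge2$ and independent centered variables $\epsilon_i$,
\[
\E\Big|\sum_i\epsilon_i\Big|^r\lesssim\Big(\sum_i\E\epsilon_i^2\Big)^{r/2}+\sum_i\E|\epsilon_i|^r .
\]
With $\delta=|y-y'|$ it gives
\begin{equation}\label{eq:ximom}
\E|\xi_k(y)-\xi_k(y')|^r\lesssim\delta^{r/2}+m^{1-r/2}\delta .
\end{equation}
In particular, all moments of $\xi_k(y)$ are bounded. For each of the at most two block sizes, the finite-dimensional distributions of $\xi_k$ converge to those of $B$. Since $g_z$ is $1$-Lipschitz, Lyapunov's theorem gives the finite-dimensional convergence of $Z_n$.

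For equicontinuity, first restrict $y_0,y_1$ to the grid $\{0,1/n,\dots,1\}$. Suppose that one of them changes by $\delta\ge1/n$. By Rosenthal's inequality and \eqref{eq:ximom}, the tenth moment of the increment of $Z_n$ is
\[
\lesssim\delta^5+N^{-4}(\delta^5+m^{-4}\delta)\lesssim\delta^5+n^{-4}\delta\lesssim\delta^5 .
\]
Only the product $Nm=n$ enters here, which is why no bandwidth condition is needed. If $\gamma$ changes by $\delta$, then $g_z(\xi_k[x])$ changes by at most $\delta|\xi_k(y_0)-\xi_k(y_1)|$. Moreover,
\[
|g_z(b)-g_{z'}(b)|\le(1+b^2)\,|\arctan z-\arctan z'| .
\]
Thus the $L^{10}$-norms of the increments of $Z_n$ are bounded by a constant times $d$, the square root of the Euclidean distance in the coordinates $(\arctan z,y_0,y_1,\gamma)$. The packing numbers for $d$ are $O(\eps^{-8})$, and $\int_0^1\eps^{-8/10}\dd\eps<\infty$. The chaining bound in Theorem 2.2.4 of \cite{VW} gives asymptotic equicontinuity on the grid.

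Finally, rounding $y_0$ and $y_1$ down to the grid changes $Z_n$ by at most
\[
n^{-1/2}\Big(3+\max_j\#\{i:j/n<V_i\le(j+1)/n\}\Big)=O_\P(n^{-1/2}\log n),
\]
uniformly in $(z,x)$. This completes the proof.
\end{proof}

The second lemma uses the setting of the proof of Theorem~\ref{thm:dep}. Averages over $i$ and over $k$ are interchangeable there, because $m_k/m\to1$ uniformly.

\begin{lemma}\label{lem:sel}
Let $p=p^{(n)}\in[0,1]^n$ be deterministic. Suppose that, for each compact subset $A$ of the interior of $A_0$,
\begin{equation}\label{eq:adm}
\frac1n\sum_i|p_i-\kappa(r_i)|\to0\qquad\text{and}\qquad\frac{\sqrt m}n\sum_{i:\,r_i\in A}|p_i-q|\to0 .
\end{equation}
Then, with $\Gamma$ from \eqref{eq:Gamma}:
\begin{enumerate}
\item[(a)] $\Var(F(S^p)-\Gamma)=o(n)$.
\item[(b)] $n^{-1}\sum_{i:\,r_i\in J}|\partial_i\Psi(p)-\pi(r_i)|\to0$.
\item[(c)] If $\max_i|p_i-\kappa(r_i)|\to0$, then for each $\delta>0$ we have $\partial_i\Psi(p)-\pi(r_i)\to0$, uniformly over all $i$ with $|\kappa(r_i)-q|\ge\delta$.
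\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sel}]
Write $S=S^p$, $w=w(S)$ and $\chi_k=\one\{\alpha_k>\tau(u_k)\}$. The main point is that sorting selects nearly the same blocks as the independent indicators $\chi_k$, in the sense that
\begin{equation}\label{eq:select}
\frac1N\sum_{k:\,u_k\in J}\E|w_k-\chi_k|\to0 .
\end{equation}
For $i\in I_k$, let $S^{i,j}$ be $S$ with the $i$-th indicator set to $j\in\{0,1\}$. Then $\partial_i\Psi(p)=\E[F(S^{i,1})-F(S^{i,0})]$, so by \eqref{eq:subgrad},
\begin{equation}\label{eq:deriv}
\E w_k(S^{i,0})\le\partial_i\Psi(p)\le\E w_k(S^{i,1}).
\end{equation}

\emph{Blocks outside $A_0$.}
By \eqref{eq:adm}, $N^{-1}\sum_k\E|S_k/m-\kappa(u_k)|\to0$. So the empirical distribution of the $S_k/m$ converges weakly, in probability, to the law of $\kappa(U)$. As $\kappa$ is continuous, this law has connected support, and $q$ is its only $(1-t)$-quantile. Therefore $S^*/m\to q$ in probability.

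Let $|\kappa(u_k)-q|\ge\delta$, $i\in I_k$ and $m\delta>6$. Changing one indicator moves $S_k$ and $S^*$ by at most $1$. By \eqref{eq:deriv}, both $\E|w_k-\chi_k|$ and $|\partial_i\Psi(p)-\pi(r_i)|$ are therefore at most
\[
\P\big(|S_k/m-\kappa(u_k)|>\delta/3\big)+\P\big(|S^*/m-q|>\delta/3\big).
\]
This bound tends to $0$ on average over $k$. Under the assumption of (c) it tends to $0$ uniformly, which proves (c). The proportion of blocks with $0<|\kappa(u_k)-q|<\delta$ is asymptotically at most the measure of the closed set $\{|\kappa-q|\le\delta\}\setminus\operatorname{int}A_0$. By (R2), this measure tends to $0$ with $\delta$. Thus the blocks with $u_k\notin A_0$ contribute $o(1)$ to \eqref{eq:select} and to (b). This proves both statements if $\ell=0$ or $q\in\{0,1\}$.

\emph{Blocks in $A_0$.}
Let $\ell>0$ and $0<q<1$, and write $\sum_0$ for sums over $k$ with $u_k\in A_0$. Since $\sum_kw_k=tN$, the preceding part gives $N^{-1}\sum_0w_k\to t-t_0=\ell\theta$ in probability. Put $\tilde\alpha_k=(S_k-mq)/\sqrt m$. For $u_k\in A_0$,
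\[
\E|\tilde\alpha_k-\alpha_k|\le m^{-1/2}\Big(1+\sum_{i\in I_k}|p_i-q|\Big).
\]
Hence \eqref{eq:adm} and (R2) imply $N^{-1}\sum_0\E(|\tilde\alpha_k-\alpha_k|\wedge1)\to0$. For $\theta'\in(0,1)$, let $\tilde\chi_k=\one\{\tilde\alpha_k>\sigma_qz_{\theta'}\}$. These $\alpha_k$ are independent and asymptotically $\mathcal N(0,\sigma_q^2)$, so
\[
\frac1N\sum\nolimits_0\tilde\chi_k\to\ell\theta'\ \text{ in probability},\qquad\frac1N\sum\nolimits_0\E|\tilde\chi_k-\chi_k|\to\ell|\theta-\theta'| .
\]
As noted before \eqref{eq:gap}, the differences $w_k-\tilde\chi_k$ have a common sign. Therefore
\[
\frac1N\sum\nolimits_0\E|w_k-\tilde\chi_k|=\E\Big|\frac1N\sum\nolimits_0(w_k-\tilde\chi_k)\Big|\to\ell|\theta-\theta'| .
\]
Letting $\theta'\to\theta$ completes the proof of \eqref{eq:select}.

To finish (b), note that all but $o(n)$ of the indices with $r_i\in A_0$ satisfy $\min(p_i,1-p_i)\ge\sigma_q^2/2$. For such $i\in I_k$, the number $\E w_k(S^{i,j})$ is the conditional expectation of $w_k$ given that the $i$-th indicator equals $j$. It differs from the corresponding conditional expectation of $\chi_k$ by at most $2\sigma_q^{-2}\E|w_k-\chi_k|$. The conditional expectation of $\chi_k$ is $\theta+o(1)$ uniformly, because $W_i$ moves $\alpha_k$ by at most $m^{-1/2}$. Now (b) follows from \eqref{eq:select} and \eqref{eq:deriv}.

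\emph{Proof of (a).}
Resample $W_i$, where $i\in I_k$, and mark the new quantities by primes. Put $e=S_k'-S_k$ and $e^0=\sqrt m(\alpha_k'-\alpha_k)$, both in $\{-1,0,1\}$. By \eqref{eq:subgrad}, $F(S')-F(S)$ is $e$ times a number between $w_k$ and $w_k'$. Likewise, $\Gamma'-\Gamma$ is $e^0$ times a number between $\chi_k$ and $\chi_k'$. The change in $F(S)-\Gamma$ is therefore at most $2$ in absolute value, and also at most
\[
|e-e^0|+|e^0|\big(|w_k-\chi_k|+|w_k'-\chi_k'|+|\chi_k-\chi_k'|\big).
\]
We have $\E|e-e^0|\le2|p_i-\kappa(r_i)|$, and $e^0=0$ almost surely if $u_k\notin J$. For $u_k\in J$,
\[
\E|\chi_k-\chi_k'|\le\P\big(|\alpha_k-\tau(u_k)|\le m^{-1/2}\big)\to0
\]
uniformly, since either $\tau(u_k)$ is infinite or $\alpha_k$ has the non-degenerate limit $\mathcal N(0,\sigma_q^2)$. By \eqref{eq:adm} and \eqref{eq:select}, the expected squared changes sum to $o(n)$. The Efron--Stein inequality gives (a).
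\end{proof}

\end{document}
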